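# Profiling with Diminishing Returns to Investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer invests to raise his valuation, and a monopolist sets a price after seeing a signal about his investment cost. Nguyen and Tan (2026) characterize the attainable payoffs when investment is binary, and for finite menus in which the efficient option has the highest average return. We remove this restriction on returns, keeping the assumptions that the buyer's type scales a common cost function and that full investment is efficient for all types. For any compact menu, every payoff pair of the binary model remains attainable, and we give a necessary and sufficient condition for there to be no others. With an interval of options and cost proportional to the $r$-th power of the gain in valuation, $r\ge1$, the condition holds if and only if $r\le 2$. With two investment levels, we characterize the attainable set whether or not the condition holds.

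## 1 Introduction

Investment in a trading relationship is usually a matter of degree. A firm adopting a vendor's platform can train some of its staff or all of them, and the first steps tend to bring the largest gains. How far the firm goes depends on the prices it expects, and hence on what the vendor knows about it.

Nguyen and Tan (2026) (hereafter NT) determine which payoffs can arise when a seller (she) observes a signal about the investment cost of a buyer (he). With binary investment, two constraints describe the answer. The *surplus constraint* bounds welfare given the mass of investors. The *hold-up risk constraint* gives the seller at least her profit from always charging the high price. NT extend this characterization to finite menus in which one option is efficient for all types and also has the highest average return. The second requirement excludes diminishing returns on the way to the efficient option.

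We drop that requirement and allow any compact menu. The difficulty is that the surplus constraint then fails: a partial investor can generate more surplus than a noninvestor without adding to the profit from the highest price. What limits partial investment is the seller's temptation to charge intermediate prices, which must be controlled signal by signal.

Theorem 1 shows that every payoff pair of the binary model remains attainable, and identifies exactly when no other pair is. The answer depends on the technology through a single number $\theta^*$, which measures how much extra surplus can be obtained per unit of slack in the hold-up risk constraint. This number does not depend on the type distribution. It is zero under NT's assumption.

Proposition 3 bounds $\theta^*$ and computes it under a concavity condition. For an interval of options with power costs, quadratic cost is the exact boundary. Up to and including that case, the binary characterization holds for every type distribution under which full investment is efficient. Beyond it, the characterization fails for every such distribution, and the whole interior of the binary frontier is Pareto dominated. Theorem 2 describes all the additional payoffs when there are two investment levels.

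**Related Literature.** The question of which payoffs seller information can generate is due to Bergemann, Brooks, and Morris (2015), who hold valuations fixed. Our model, the benchmark payoff set, and the argument that sorts low-cost types into full investment come from NT. Our constructions use two ingredients of the one-shot equilibrium in Gul (2001): a price distribution given by marginal investment cost, and an equal-revenue distribution of valuations. Our upper bounds combine upward deviations by the seller, in the spirit of the bounds for first-price auctions in Bergemann, Brooks, and Morris (2017). Lau (2008) and Nguyen and Tan (2019) consider signals about the investment itself. In Condorelli and Szentes (2020) and Krähmer (2024), the buyer chooses a distribution of valuations. Those four papers do not study information about a private cost type.

## 2 Model

**Primitives.** A seller with zero production cost faces a buyer with unit demand. Both are risk neutral. The buyer chooses his valuation from a compact set $V$ with minimum $L>0$ and maximum $H>L$. Write $\gamma:=H-L$. Valuation $v$ costs $ck(v)$, where $k$ is continuous and strictly increasing, $k(L)=0$, and $k(H)=1$. The private type $c$ has distribution $F$, with a continuous positive density $f$ on $[\underline c,\bar c]$ and $\underline c>0$. Throughout, we assume

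$$\bar c\,\kappa<1,\qquad\text{where }\ \kappa:=\sup_{v\in V\setminus\{H\}}\frac{1-k(v)}{H-v}\ \ge\ \frac1\gamma. \tag{1}$$

For finite $V$, this says exactly that $H$ is the unique efficient choice of every type. Inefficient options above $H$ could be added, since they are strictly dominated. After types are rescaled, NT's additional assumption on average returns reads $k(v)\ge (v-L)/\gamma$.

**Profiling and timing.** A publicly known signal structure assigns to each type a distribution on a standard Borel space of signals. The buyer learns $c$ and privately chooses $v$. The seller then sees a signal, independent of $v$ given $c$, and posts a price $p$. Trade occurs if $p\le v$.

**Equilibrium.** Let $\mathcal A$ be the set of expected payoff pairs $(u_B,u_S)$ that arise in a Bayes-Nash equilibrium under some signal structure. We call them *attainable*. Each is *individually rational* (IR): $u_B\ge0$ and $u_S\ge L$.

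The buyer's gross payoff $\mathbb E(v-p)^+$ is convex in $v$. He therefore never chooses an option at which $k$ exceeds its lower convex envelope, and he gains nothing from being offered the other points of that envelope. We delete the former options and identify $k$ with the envelope. Thus $k$ is convex and strictly increasing on $[L,H]$, is affine on each gap of $V$, and has $k'_-(H)=\kappa$. Set $k=0$ below $L$. Equilibrium prices lie in $V$ almost surely.

Let $K$ be the measure on $V\setminus\{H\}$ with $K([L,p])=k'_+(p)$. It has mass $\kappa$, and

$$\int (w-p)^+K(dp)=k(w)\qquad\text{for all } w\le H. \tag{2}$$

## 3 Main Results

### 3.1 Attainable Payoffs

We begin with the binary benchmark. Define

$$C(\tau):=\int_{\underline c}^{\tau}cf(c)\,dc,\qquad Z(\tau):=\int_{\tau}^{\bar c}cf(c)\,dc,$$

$$\xi(\tau):=\frac L\gamma Z(\tau)-C(\tau),\qquad SW(\tau):=F(\tau)H+\xi(\tau).$$

Then $\xi'(\tau)=-H\tau f(\tau)/\gamma<0$ and $SW'(\tau)=H(1-\tau/\gamma)f(\tau)>0$. Define $\tau_B^*$ and $\tau_S^*$ by $F(\tau_B^*)H=L$ and $\xi(\tau_S^*)=0$. NT show that $\underline c<\tau_B^*<\tau_S^*<\bar c$. Their Theorem 1 states that the attainable set for $V=\{L,H\}$ is

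$$\mathcal U:=\{(u_B,F(\tau)H):\ \tau_B^*\le\tau\le\tau_S^*,\ \ 0\le u_B\le\xi(\tau)\}.$$

By their Proposition 1, an IR pair lies in $\mathcal U$ if and only if, for some $\tau$,

$$SW(\tau)-u_B\ \ge\ u_S\ \ge\ F(\tau)H. \tag{AC}$$

To measure how far the first inequality can fail, we record accepted offers per unit of the cost parameter. This removes $F$ from the problem. A *pattern* consists of finite measures $z$ and $\mu$ on $V\setminus\{H\}$ and a measurable family of finite measures $m_v$ on $V\cap[L,v]$, for $v\in V\setminus\{H\}$. Here $z$ is the cost-weighted distribution of valuations below $H$, $m_v$ describes the prices accepted at valuation $v$, and $\mu$ describes the prices below $H$ paid by full investors. Writing

$$N(dp,dv):=m_v(dp)\,z(dv)+\mu(dp)\,\delta_H(dv),$$

we require buyer optimality and seller obedience:

- **(BO)** For $z$-almost every $v$, the function $w\mapsto\int(w-p)^+m_v(dp)-k(w)$ on $[L,H]$ is maximized at $v$.
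- **(SO)** For every price $u$ and Borel set $E$, $\ \int_{p\in E}\big(p-u\mathbf 1\{v\ge u\}\big)\,dN\ge0$.

Let $|m_v|$ denote total mass. Upward and downward deviations in (BO) give

$$|m_v|\le k'_+(v),\qquad \int\min\{v-p,\eta\}\,m_v(dp)\ge k(v)-k(v-\eta)\quad\text{for all }\eta>0. \tag{3}$$

The pattern's *excess surplus* and *slack* are

$$X:=\int\Big(v|m_v|-k(v)-\frac L\gamma\Big)z(dv),\qquad Y:=\int\big(p-H\mathbf 1\{v=H\}\big)\,dN\ \ge 0.$$

Define

$$\theta^*:=\inf\{\theta\ge0:\ X\le\theta Y\text{ for every pattern}\}\in[0,\infty].$$

This number depends only on $V$ and $k$. For finite $V$, it is the value of a finite linear program: maximize $X$ subject to $Y\le1$, with the masses of $z$ and $N$ as variables.

**Proposition 1.** *Suppose $\theta^*<\infty$. In any equilibrium, define $\hat\tau$ by $F(\hat\tau)=\Pr(v=H)$. Then $u_S\ge F(\hat\tau)H$ and*

$$u_B+u_S\le SW(\hat\tau)+\theta^*\big[u_S-F(\hat\tau)H\big]. \tag{4}$$

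*Proof.* For $E\subset V\setminus\{H\}$, set

$$z(E)=\mathbb E[c\,;\,v\in E],\qquad m_v(E)=\frac{\Pr(p\in E,\ p\le v\mid v)}{\mathbb E[c\mid v]},\qquad \mu(E)=\Pr(p\in E,\ v=H).$$

Consider a type who chooses $v$. Deleting his offers above $v$ leaves his payoff from $v$ unchanged and weakly lowers his payoff from any deviation. Averaging his incentive constraints conditional on $v$ gives (BO). Deleting rejected offers also leaves the seller's revenue unchanged and weakly lowers her revenue from any deviation, which gives (SO). For this pattern, $Y=u_S-F(\hat\tau)H$ and

$$u_B+u_S=\mathbb E[H-c\,;\,v=H]+\frac L\gamma\,\mathbb E[c\,;\,v<H]+X.$$

Given $\Pr(v=H)$, the first two terms are largest when the lowest types choose $H$. Their sum is therefore at most $SW(\hat\tau)$. Finally, $X\le\theta^*Y$. ∎

At a fixed seller payoff, one unit of slack is obtained by having fewer full investors. This costs $1-\tau/\gamma$ units of surplus at the margin and, by (4), returns at most $\theta^*$. Our main result is that this comparison is decisive for every type distribution.

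**Theorem 1.** *Under (1), the following hold.*

1. *$\mathcal U\subseteq\mathcal A$.*
2. *For $\tau\in(\tau_B^*,\tau_S^*)$, the pair $(\xi(\tau),F(\tau)H)$ is Pareto optimal in $\mathcal A$ if and only if $\theta^*\le1-\tau/\gamma$.*
3. *$\mathcal A=\mathcal U$ if and only if $\theta^*\le1-\tau_S^*/\gamma$.*

We prove the "if" statements here. Suppose $\theta^*\le1-\tau/\gamma$. By (4), every equilibrium satisfies

$$u_B+\frac\tau\gamma u_S\ \le\ \xi(\hat\tau)+\frac\tau\gamma F(\hat\tau)H\ \le\ \xi(\tau)+\frac\tau\gamma F(\tau)H. \tag{5}$$

The second inequality holds because the middle expression has derivative $H(\tau-\hat\tau)f(\hat\tau)/\gamma$ in $\hat\tau$. Hence no attainable pair dominates $(\xi(\tau),F(\tau)H)$.

If $\theta^*\le1-\tau_S^*/\gamma$, then (5) holds for all $\tau\le\tau_S^*$. At $\tau_S^*$, together with IR, it gives $L\le u_S\le F(\tau_S^*)H$. At the $\tau$ with $F(\tau)H=u_S$, it gives $u_B\le\xi(\tau)$. Thus $\mathcal A\subseteq\mathcal U$.

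Part 1 and the "only if" statements follow from Proposition 2 below. For part 3, apply Proposition 2(b) with $\tau$ slightly below $\tau_S^*$.

### 3.2 Attaining the Payoffs

NT's equilibria use only the prices $L$ and $H$. Under diminishing returns, their noninvestors would deviate to partial investment. We instead draw prices from $K$.

Let $\rho$ be the image of the measure $dx/x^2$ on $[L,H)$ when $x$ is rounded down to $V$. Then $\nu:=(LH/\gamma)\rho$ is a probability measure on $V\setminus\{H\}$, and

$$u\,\nu([u,H))=\frac L\gamma(H-u)\qquad\text{for }u\in V. \tag{6}$$

Define $\sigma(v):=(v-L)/\gamma-k(v)\ge0$, the cost saving relative to constant returns, and $e(v):=vk'_+(v)-k(v)$. Rounding down to $V$ does not change $e$, and $v\sigma'_+(v)-\sigma(v)=L/\gamma-e(v)$. Integrating the derivative of $\sigma(x)/x$ therefore gives

$$\int_{[L,w)}\Big(e-\frac L\gamma\Big)d\rho=-\frac{\sigma(w)}{w}\quad\text{for }w\in V,\qquad\text{and hence}\qquad\int e\,d\nu=\frac L\gamma. \tag{7}$$

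**Proposition 2.** *(a) Every pair in $\mathcal U$ is attainable with two signals.*

*(b) If $\tau\in(\tau_B^*,\tau_S^*)$ and $\theta^*>1-\tau/\gamma$, then some attainable pair has $u_S=F(\tau)H$ and $u_B>\xi(\tau)$.*

*Proof of (a).* Take $(u_B,qH)\in\mathcal U$, with $q=F(\tau)\ge L/H$. For an interval of types $J$ of probability $q$, let $Z_J:=\mathbb E[c\,;\,c\notin J]$. As $J$ slides from the bottom of the support to the top, $LZ_J/\gamma-\mathbb E[c\,;J]$ moves continuously from $\xi(\tau)$ to at most $(L-qH)\mathbb E[c]/\gamma\le0$. Choose $J$ so that it equals $u_B$. Then

$$\mathbb E[c\,;J]\ \le\ \frac L\gamma Z_J\ <\ \frac L\gamma\,\bar c\,(1-q)\ \le\ \bar c\,q. \tag{8}$$

So there is a function $\ell$ with $\ell(c)=c$ off $J$, $\ell(c)\in[c,\bar c]$ on $J$, and $\mathbb E[\ell\,;J]=LZ_J/\gamma$.

Type $c$ generates a low signal with probability $\kappa\ell(c)<1$, and a high signal otherwise. The seller draws her price from $K/\kappa$ after the low signal and charges $H$ after the high signal. Types in $J$ choose $H$, and the others draw their valuation from $\nu$.

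**Buyer optimality and payoff.** By (2), type $c$ earns $(\ell(c)-c)k(w)$ from valuation $w$. His strategy is therefore optimal, and the expected payoff is $\mathbb E[\ell-c\,;J]=u_B$.

**Seller optimality and payoff.** After the low signal, the distribution of valuations is proportional to $\nu+(L/\gamma)\delta_H$. By (6), all prices in $V$ earn the same revenue. After the high signal, the measure of valuations is $R\nu+T\delta_H$, where $R=1-q-\kappa Z_J$ and $T=q-\kappa LZ_J/\gamma$. Charging $u\in V$ instead of $H$ loses

$$(H-u)\Big(T-\frac L\gamma R\Big)=(H-u)\,\frac{qH-L}{\gamma}\ \ge0. \tag{9}$$

Since $H$ is optimal after both signals, the seller earns $qH$. ∎

*Proof of (b).* Choose a pattern with $X>(1-\tau/\gamma)Y$. By Lemma 1 in Appendix A, we may assume that $z$ is carried by $[L,H-\eta]$ for some $\eta>0$. Since $X>0$, we may rescale $z$ and $\mu$ so that $z$ has mass one. We insert a small multiple of this pattern into the construction in (a).

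For small $\varepsilon>0$, define $\tau_\varepsilon<c_\varepsilon$ by $F(\tau_\varepsilon)H=F(\tau)H-\varepsilon Y$ and $Z(c_\varepsilon)=\varepsilon$. Signals are price recommendations. In each of the following groups, all unassigned probability goes to the price $H$.

- A type $c>c_\varepsilon$ chooses $v(c)$ and faces the price measure $c\,m_{v(c)}$. Here $v(\cdot)$ is the quantile map carrying $cf(c)\,dc$ on $(c_\varepsilon,\bar c]$ to $\varepsilon z$.
- A type $c\in(\tau_\varepsilon,c_\varepsilon]$ draws his valuation from $\nu$ and faces $cK$.
- A type $c\le\tau_\varepsilon$ chooses $H$ and faces $\ell(c)K+\varepsilon\mu/F(\tau_\varepsilon)$, where $\ell(c)\in[c,\bar c]$ and $\mathbb E[\ell\,;\,c\le\tau_\varepsilon]=L(Z(\tau_\varepsilon)-\varepsilon)/\gamma$.

Such an $\ell$ exists for small $\varepsilon$, since $C(\tau)<LZ(\tau)/\gamma<\bar cF(\tau)$ by $\xi(\tau)>0$ and (8). Each price measure has mass at most $\bar c\kappa+O(\varepsilon)<1$.

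**Buyer optimality.** This follows from (BO) for the first group and from (2) for the others. The extra offers in $\mu$ only strengthen the incentive to choose $H$.

**Seller optimality.** On prices below $H$, the joint measure of $(p,v)$ is $\varepsilon N$ plus a multiple of $K\otimes(\nu+(L/\gamma)\delta_H)$. Both parts are obedient, by (SO) and (6). At price $H$, the measure of valuations is $R_\varepsilon\nu+T_\varepsilon\delta_H$ plus a mass of at most $\varepsilon/\underline c$ on $[L,H-\eta]$. Deviating to $u\in V$ loses at least

$$(H-u)\Big(T_\varepsilon-\frac L\gamma R_\varepsilon\Big)-\frac{H\varepsilon}{\underline c}\,\mathbf 1\{u\le H-\eta\}.$$

As in (9), $T_\varepsilon-LR_\varepsilon/\gamma\to(F(\tau)H-L)/\gamma>0$. So for small $\varepsilon$, the loss is nonnegative for all $u$.

**Payoffs.** The seller earns $F(\tau_\varepsilon)H+\varepsilon Y=F(\tau)H$. By (7), a type in the middle group generates surplus $cL/\gamma$. Total surplus is therefore

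$$SW(\tau_\varepsilon)+\varepsilon X=SW(\tau)+\varepsilon\big[X-(1-\tau/\gamma)Y\big]+o(\varepsilon)>SW(\tau).\qquad∎$$

## 4 The Shape of the Cost Function

For which technologies is $\theta^*$ small? The answer involves the cost saving $\sigma$ divided by marginal cost or by average cost:

$$\Phi(v):=\frac{\sigma(v)}{k'_-(v)},\qquad\Psi(v):=\frac{(v-L)\,\sigma(v)}{k(v)},\qquad\Phi(L)=\Psi(L):=0.$$

A function on a finite set is called concave if its linear interpolation is concave.

**Proposition 3.** *Let $\underline\theta:=\sup_{v\in V\setminus\{H\}}\Phi(v)/(H-v)$.*

*(a) For every technology, $\theta^*\ge\underline\theta$.*

*(b) Let $V$ be finite. If $\Phi$ is concave on $V$, then $\theta^*=\underline\theta$. If $\Psi$ is concave on $V$, then $\theta^*\le\max_{v\in V\setminus\{H\}}\Psi(v)/(H-v)$.*

*(c) Let $V=[L,H]$, and let $k$ be twice continuously differentiable on $(L,H)$. If $\Phi$ is concave, then $\theta^*=\underline\theta=1-1/(\gamma\kappa)$. Consequently, $\mathcal A=\mathcal U$ for every $F$ satisfying (1).*

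Under NT's assumption, $\sigma=0$, so (b) gives $\theta^*=0$ and Theorem 1 recovers their characterization. Parts (b) and (c) are proved in Appendix B. The proof of (a) shows where extra surplus comes from: among the buyers who receive the lowest prices, partial investors replace full investors.

*Proof of (a).* Fix $w\in V\setminus\{L,H\}$. Let $m_v$ be the restriction of $K$ to $[L,v]$, so that (BO) holds by (2). On $[L,w)$, set $z=\rho$ and $\mu=0$. On $[w,H)$, set $z=H\rho/(H-w)$ and $\mu=K/(H-w)$.

For $u\ge p$ in $V$, consider the mass of valuations at least $u$ at price $p$, per unit of $K(dp)$. If $p<w$, it is $1/u$ for $u\le w$, and $(H-u)/[u(H-w)]\le1/u$ for $u>w$. If $p\ge w$, it is $H/[u(H-w)]$. Thus (SO) holds, and $Y=K([L,w))=k'_-(w)$. By (7),

$$X=\Big(\frac H{H-w}-1\Big)\frac{\sigma(w)}w=\frac{\Phi(w)}{H-w}\,Y.\qquad∎$$

**Corollary 1.** *Write $x=(v-L)/\gamma$, let $r\ge1$, and let $F$ satisfy (1).*

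*(a) If $V=[L,H]$ and $k=x^r$, then $\mathcal A=\mathcal U$ if and only if $r\le2$. If $r>2$, every pair $(\xi(\tau),F(\tau)H)$ with $\tau_B^*<\tau<\tau_S^*$ is Pareto dominated.*

*(b) If $V=[L,H]$ and $k=(1-\lambda)x+\lambda x^2$ with $\lambda\in[0,1]$, then $\mathcal A=\mathcal U$.*

*(c) Let $V$ be finite with at least three elements, and let $k=x^r$ on $V$. Then $\mathcal A=\mathcal U$ if $\tau_S^*\le(2-r)\gamma$, and $\mathcal A\ne\mathcal U$ if $r\ge2$.*

*Proof.* In (a), $\Phi=\gamma(x^{2-r}-x)/r$ for $x>0$. This is concave if $r\le2$. It is unbounded if $r>2$, so that $\theta^*=\infty$. In (b), $\Phi=\gamma\lambda x(1-x)/(1-\lambda+2\lambda x)$ is concave.

In (c), $\Psi=\gamma(x^{2-r}-x)$ on $V\setminus\{L\}$. For $r\le2$, it is concave and at most $(r-1)(H-v)$, so $\theta^*\le r-1$. At the smallest option above $L$, we have $\Phi=\Psi$. For $r\ge2$, this value is at least $H-v$, so $\theta^*\ge1$. ∎

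In particular, NT's welfare conclusions hold with an interval of options and quadratic cost, although the efficient option then has the *lowest* average return. The frontier has slope $-\gamma/\tau<-1$, and welfare is maximized only where the buyer earns zero.

## 5 Two Investment Options

With one intermediate option, we can also describe the payoffs outside $\mathcal U$. Let $V=\{L,M,H\}$, and write

$$\alpha:=M-L,\quad\beta:=H-M,\quad a:=\frac{k(M)}\alpha,\quad b:=\frac{1-k(M)}\beta,\quad d:=b-a.$$

Assume diminishing returns, $d>0$, since otherwise $\mathcal A=\mathcal U$. Then $\kappa=b$, $a\alpha+b\beta=1$, and $1-\gamma a=\beta d$. On three points $\Phi$ is automatically concave, so

$$\theta^*=\frac{\alpha d}{\gamma a}.$$

By Theorem 1, $\mathcal A=\mathcal U$ if and only if $\tau_S^*\le\gamma-\alpha d/a$.

**Theorem 2.** *Let $V=\{L,M,H\}$ with $d>0$, and assume (1). An IR pair outside $\mathcal U$ is attainable if and only if there are types $\tau<\tau'$ such that, with $y:=Z(\tau')$ and $G:=LZ(\tau)-My$,*

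$$u_B+u_S=F(\tau)H-C(\tau)+aLZ(\tau)+dMy, \tag{10}$$

$$u_B+u_S=SW(\tau)+\theta^*\big[u_S-F(\tau)H\big], \tag{11}$$

$$u_S\ge\max\big\{F(\tau)H,\ \ [F(\tau)+1-F(\tau')]M\big\}, \tag{12}$$

$$G\ge\max\Big\{\frac1a\int_{\underline c}^{\tau}(c-\beta)^+f(c)\,dc,\ \ \alpha[u_B+C(\tau)]-\beta[u_S-L]\Big\}. \tag{13}$$

*It is then attained by an equilibrium in which types below $\tau$ choose $H$, types between $\tau$ and $\tau'$ choose $L$, and types above $\tau'$ choose $M$.*

The proof is in Appendix B. Investment in this equilibrium is not monotone in cost. The highest types can receive discounts most often without wanting to invest fully. Making them the partial investors therefore supports a given volume of trade with the fewest buyers at valuation $M$, which keeps the price $M$ least tempting.

## 6 Concluding Remarks

When full investment is efficient for all types, intermediate options never remove a payoff pair of the binary model, and Theorem 1 determines exactly when they add one. The efficient option need not have the highest average return for the binary characterization to hold.

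Two questions remain open. When the condition in Theorem 1 fails and $V$ has more than three elements, we have the inner bound $\mathcal U$ and, for finite $\theta^*$, the outer bound (4), but no closed form for $\mathcal A$. We also have not treated technologies in which the efficient investment varies with the type.

## A Appendix: Supporting Results

**Lemma 1.** *For every pattern, there are patterns with $z$ carried by $[L,H-\eta]$ whose excess surplus and slack converge to those of the original as $\eta\downarrow0$.*

*Proof.* Keep the $m_v$, restrict $z$ to $[L,H-\eta)$, and replace $\mu$ by

$$\mu_\eta(dp):=\Big(1-\frac\eta{H-p}\Big)^+N\big(dp\times[H-\eta,H]\big).$$

This raises valuations in $[H-\eta,H]$ to $H$ and discards part of their mass. Condition (BO) is unaffected.

Consider (SO) for $u\le H-\eta$. The integrand is positive where $p>u$. Where $p\le u$, we have discarded only mass on which it is nonpositive. For $u\in(H-\eta,H]$, the new integral is at least its value at $u=H$. That value equals the original integral for the price $H-\eta$ and the set $E\cap[L,H-\eta)$, so it is nonnegative. Convergence of $X$ and $Y$ follows from dominated convergence. ∎

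**Lemma 2.** *Let $P(p,v)$ be measurable on $\{p\in V\setminus\{H\},\ p\le v\le H\}$, and concave and uniformly Lipschitz in $v$. Suppose $P(p,p)=0$ and $0\le P(p,v)\le\theta(H-v)$. Define*

$$t(p,v):=v\,\partial_v^+P(p,v)-P(p,v),\qquad\Gamma(v):=\int\big(v+t(p,v)\big)m_v(dp)-k(v)-\frac L\gamma.$$

*Then every pattern satisfies $X-\theta Y\le\int\Gamma\,dz$.*

*Proof.* Condition $N$ on the price $p$, and let $D(u)$ be the conditional probability that $v\ge u$. By (SO), for almost every $p$ we have $uD(u)\le p$ for all $u$. Concavity gives a number $\theta_p\in[0,\theta]$ and a finite nonnegative measure $\lambda$ on $(p,H)$ such that, for $p\le v<H$,

$$P(p,v)=\theta_p(H-v)-\int_{(v,H)}(u-v)\lambda(du),\qquad t(p,v)=-\theta_pH+\int_{(v,H)}u\,\lambda(du).$$

Since $P(p,p)=0$, we have $\int(u-p)\lambda(du)=\theta_p(H-p)$. The conditional expectation of $t(p,v)\mathbf 1\{v<H\}$ is therefore

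$$-\theta_pH\big(1-D(H)\big)+\int u\big(1-D(u)\big)\lambda(du)\ \ge\ -\theta_p\big(p-HD(H)\big)\ \ge\ -\theta\big(p-HD(H)\big).$$

Integrating over $p$ gives $\int\Gamma\,dz-X=\int_{v<H}t\,dN\ge-\theta Y$. ∎

## B Appendix: Omitted Proofs

### Proof of Proposition 3(b)

Set $P(p,p)=0$. For $p<v$ in $V$, set $P(p,v)=\Phi(v)$ in the first case. In the second case, set $P(p,v)=(v-p)g(v)$, where $g:=\sigma/k$ is nonnegative and nonincreasing. Interpolate linearly in $v$. In each case $0\le P\le\theta(H-v)$, where $\theta$ is the claimed upper bound.

In the first case, $P$ is concave in $v$ because lowering the left endpoint of a concave sequence preserves concavity. In the second, take consecutive options $v^-<v<v^+$. The change in slope at $v$ is affine in $p\in[L,v^-]$. It is nonpositive at $p=L$ because $\Psi$ is concave, and at $p=v^-$ because $g$ is nonincreasing. So Lemma 2 applies in both cases.

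Fix an option $v<H$, with successor $v^+=v+\Delta$. Then

$$t(p,v)=\frac{vP(p,v^+)-v^+P(p,v)}\Delta,\qquad t(v,v)\ge0.$$

For options $p<v$, the difference $t(v,v)-t(p,v)$ equals $v^+\Phi(v)/\Delta$ in the first case and $(v-p)[v^+g(v)-vg(v^+)]/\Delta$ in the second. Each is a nonnegative multiple of $\min\{v-p,\eta\}$, with $\eta=v-v^-$ and $\eta=v-L$, respectively. The restriction of $K$ to $[L,v]$ satisfies both parts of (3) with equality. Hence

$$\int(v+t)\,dm_v\le\int_{[L,v]}(v+t)\,dK.$$

In both cases, $\int_{[L,w)}P(p,w)K(dp)=\sigma(w)$ for every $w\in V$. Therefore

$$\int_{[L,v]}t\,dK=\frac{v\sigma(v^+)-v^+\sigma(v)}\Delta=\frac L\gamma-e(v).$$

It follows that $\Gamma\le0$, so $\theta^*\le\theta$. Part (a) gives equality in the first case. ∎

### Proof of Proposition 3(c)

By concavity, $\Phi(v)/(H-v)$ is nondecreasing. Its limit at $H$ is $\theta:=\underline\theta=1-1/(\gamma\kappa)$, and $\Phi'\ge-\theta$. We must show that $X\le\theta Y$. If $k$ is linear, (3) gives $X\le0$. Otherwise $\Phi>0$ on $(L,H)$, and for $\varepsilon>0$ we apply Lemma 2 to

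$$P_\varepsilon(p,v):=\int_0^1\min\Big\{\Phi(v),\ \frac{v-p}{\varepsilon\zeta}\Big\}\,2\zeta\,d\zeta.$$

This function is concave in $v$, vanishes at $v=p$, lies between $0$ and $\theta(H-v)$, and has slopes in $[-\theta,2/\varepsilon]$. We show that the associated $\Gamma_\varepsilon$ is uniformly bounded above and satisfies $\limsup_{\varepsilon\downarrow0}\Gamma_\varepsilon\le0$ for $z$-almost every $v$. The reverse Fatou lemma then gives $X\le\theta Y$.

**The lowest valuation.** If $k'_+(L)=0$, then $m_L=0$ by (3), so $\Gamma_\varepsilon(L)<0$. Otherwise $P_\varepsilon\le\sigma/k'_+(L)$, so $0\le L+t(L,L)\le L/(\gamma k'_+(L))$. By (3), $\Gamma_\varepsilon(L)\le0$.

**The limit for $L<v<H$.** Letting $\eta\downarrow0$ in (3) shows that $|m_v|=m_v([L,v))=k'(v)$. Now set

$$\eta:=\varepsilon\Phi(v),\qquad s:=\min\{1,(v-p)/\eta\},\qquad h:=v\Phi'(v)-\Phi(v).$$

Direct computation gives $P_\varepsilon=\Phi(v)(2s-s^2)$ and $t=(2p/\varepsilon)(1-s)+hs^2$. By (3),

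$$\int(1-s)\,dm_v\le\eta\,\omega,\qquad\text{where }\ \omega:=\frac{\eta k'(v)-k(v)+k(v-\eta)}{\eta^2}.$$

Since $p\le v$, we obtain

$$\Gamma_\varepsilon(v)\le e(v)-\frac L\gamma+2v\Phi(v)\,\omega+h\int s^2\,dm_v. \tag{14}$$

As $\varepsilon\downarrow0$, we have $\omega\to k''(v)/2$ and $\int s^2dm_v\to k'(v)$. Because $\Phi k'=\sigma$, the sum of the last two terms converges to $v\sigma'(v)-\sigma(v)=L/\gamma-e(v)$. The right side of (14) thus tends to zero.

**The uniform bound.** First, $e\le H\kappa$. Next, concavity gives $h\le v\Phi(v)/(v-L)$, so the last term of (14) is at most $v\sigma(v)/(v-L)\le H/\gamma$. It remains to bound $\Phi(v)\omega$. If $\eta\ge(v-L)/2$, then $\Phi(v)\omega\le\sigma(v)/\eta\le2/\gamma$. Otherwise $\omega=k''(u)/2$ for some $u\in(v-\eta,v)$, and concavity gives $\Phi(v)\le2\Phi(u)$. Hence

$$\Phi(v)\,\omega\le\Phi(u)k''(u)=\sigma'(u)-\Phi'(u)k'(u)\le\frac1\gamma+\theta\kappa.$$

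Together with part (a), this proves $\theta^*=\theta$. Finally, $\tau_S^*<\bar c<1/\kappa$ implies $\theta^*<1-\tau_S^*/\gamma$, so Theorem 1 gives $\mathcal A=\mathcal U$. ∎

### Proof of Theorem 2

Write $n_{pv}$ for the joint probability of price $p$ and valuation $v$. We abbreviate $C(\tau)$ and $Z(\tau)$ to $C$ and $Z$.

**Necessity: inequalities.** Fix an equilibrium with payoffs outside $\mathcal U$. Let $z_w:=\mathbb E[c\,;\,v=w]$, $F(\tau):=\Pr(v=H)$, and $y:=(n_{LM}+n_{MM})/b$. Buyer optimality implies

$$n_{LL}\le az_L,\qquad\gamma n_{LL}+\beta n_{ML}\le z_L,\qquad n_{LM}\ge az_M,\qquad y\le z_M.$$

A type who chooses $H$ must have $c\le\alpha\Pr(p=L\mid c)+\beta$. Hence $\alpha n_{LH}\ge\int_{\underline c}^\tau(c-\beta)^+f(c)\,dc$. Also $z_H\ge C$, so $z_L\le Z-y$.

Seller obedience implies

$$Ln_{LL}\ge\alpha(n_{LM}+n_{LH}),\qquad u_S-L\ge\alpha(n_{MM}+n_{MH})-Ln_{ML}.$$

For the second inequality, note that $u_S-L$ is the sum over prices of her nonnegative gains relative to charging $L$, and that the right side is the gain at price $M$.

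With $G=LZ-My\ge Lz_L-\alpha y$, these inequalities give

$$aG\ge Ln_{LL}-\alpha n_{LM}\ge\alpha n_{LH}$$

and

$$\begin{aligned}G+\beta(u_S-L)&\ge\gamma Ln_{LL}-\alpha y+\alpha\beta(n_{MM}+n_{MH})\\&\ge\alpha\big[\gamma(n_{LM}+n_{LH})+\beta(n_{MM}+n_{MH})-y\big]\\&=\alpha\big[u_B+z_H+a\alpha z_M+b\beta y-y\big]\ \ge\ \alpha(u_B+C).\end{aligned}$$

This proves (13). Define $\tau'$ by $Z(\tau')=y$. Since $z_M\ge y$, we have $\Pr(v=M)\ge1-F(\tau')$, so the constant prices $H$ and $M$ give (12). Total surplus is $F(\tau)H-z_H+Ln_{LL}+Mby-a\alpha z_M$, which gives (10) with "$\le$". Proposition 1 gives (11) with "$\le$".

**Necessity: equalities.** Hold the payoffs fixed. Since (AC) fails, $u_B+u_S>SW(\tau)$. At $y=0$, the right side of (10) is at most $SW(\tau)$. We can therefore lower $y$ to a positive value at which (10) holds, and doing so relaxes (12) and (13).

Next raise $\tau$, adjusting $y$ to maintain (10). Using $1+aL+dM=bH$ and $\bar cb<1$,

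$$y'(\tau)=-\frac{H-\tau(1+aL)}{dM}\,f(\tau)<-\bar cf(\tau).$$

The derivative of $F(\tau)+1-F(\tau')$ is $f(\tau)+y'(\tau)/\tau'<0$. Also $G'(\tau)\ge\alpha\tau f(\tau)$. Both terms on the right of (13) grow at most this fast, because $\tau-\beta\le\tau(1-b\beta)=\tau a\alpha$. Thus (13) and the second bound in (12) are preserved.

As long as $SW(\tau)\le u_B+u_S$ and (11) holds with "$\le$", we also have $y\ge0$ and $u_S\ge F(\tau)H$. Now $SW(\bar c)$ is the first-best surplus, so $SW(\tau)$ eventually reaches $u_B+u_S$. Condition (11) must bind before then, since otherwise the pair would satisfy (AC). At the first $\tau$ where it binds, (10)–(13) hold. Moreover, $y>0$ and $G\ge0$ imply $\tau<\tau'$.

**Sufficiency: prices and payoffs.** Suppose (10)–(13) hold, and assign valuations as in the theorem. Set $Y:=u_S-F(\tau)H\ge0$ and

$$X:=u_B+u_S-SW(\tau)=d\Big(My-\frac{\beta LZ}\gamma\Big)=\theta^*Y\ge0.$$

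Signals recommend prices. Each type $c>\tau$ faces $L$ with probability $ac$, $M$ with probability $dc$, and $H$ otherwise. He is then indifferent among all three options. For the types below $\tau$, we prescribe the aggregates

$$n_{LH}=\frac{aG}\alpha\ge0,\qquad n_{MH}=\frac{dMy}\beta\ge0,\qquad n_{HH}=F(\tau)-n_{LH}-n_{MH}.$$

The seller's revenue from obeying, less her revenue from deviating, is as follows:

| Recommendation | Deviation to $L$ | Deviation to $M$ | Deviation to $H$ |
|---|---|---|---|
| $L$ | $0$ | $0$ | $X/\theta^*=Y$ |
| $M$ | $\gamma X/\beta$ | $0$ | $0$ |
| $H$ | $u_S-L-\gamma X/\beta$ | $u_S-[F(\tau)+1-F(\tau')]M$ | $0$ |

The first two rows follow by substitution. The last column shows that her revenue is $F(\tau)H+Y=u_S$. The last row then follows because the column for price $u$ sums to $u_S-u\Pr(v\ge u)$.

Total surplus is the right side of (10), so the buyer's payoff $\gamma n_{LH}+\beta n_{MH}-C$ equals $u_B$. Substituting the aggregates gives $\alpha(u_B+C)-G=\gamma X$. By (12) and (13), every entry of the table is therefore nonnegative. The middle entry of the last row equals $\beta n_{HH}-Mn_{HM}$, so $n_{HH}\ge0$.

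**Sufficiency: incentives of full investors.** It remains to divide the aggregates among the types $c\le\tau$. Let $g_0(c)$ and $g_1(c)$ be the probabilities of $p=L$ and $p\le M$. We need

$$0\le g_0\le g_1\le1,\qquad g_1\ge bc,\qquad\alpha g_0+\beta g_1\ge c, \tag{15}$$

with integrals $N_0:=n_{LH}$ and $N_1:=n_{LH}+n_{MH}\le F(\tau)$.

The two schedules

$$(g_0,g_1)=(ac,\ bc)\qquad\text{and}\qquad(g_0,g_1)=\Big(\frac{(c-\beta)^+}\alpha,\ \min\Big\{\frac c\beta,1\Big\}\Big)$$

satisfy (15), with the last inequality binding. Their integrals lie on the line $\alpha x_0+\beta x_1=C$. The point $(N_0,N_1)$ lies weakly above this line because $u_B\ge0$. Since $X\ge0$, we have $n_{LH}\le aLZ/\gamma$ and $n_{MH}\ge dLZ/\gamma$. Hence $N_0\le(a/b)N_1$, which gives $N_1\ge bC$.

If $N_0\ge aC$, take the first schedule. Otherwise take the mixture of the two in which $g_0$ integrates to $N_0$, which exists by the first bound in (13). In either case, the integrals are at most $N_0$ and $N_1$. Raise $g_1$ toward $1$ until it integrates to $N_1$, and then raise $g_0$ toward $g_1$ until it integrates to $N_0$. Both steps preserve (15). ∎
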